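# A dichotomy for K-adaptability in distributionally robust binary programming with objective uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which risk measures a few pre-selected recourse policies solve two-stage distributionally robust binary programs with objective uncertainty. The ambiguity sets are convex, boundedly supported and closed under conditional expectations. For every law-invariant monetary risk measure, the worst-case number of policies needed for optimality with $M$ recourse variables is either $\Theta(M)$ or exactly $2^M$. We characterize the two cases through the risk measure alone. For instances normalized in the Euclidean norm and risk measures that are quasi-concave in the distribution, we also show that $K$ policies leave an optimality gap of $O(K^{-1/3})$ in every dimension, and that this rate is sharp for the class. For the entropic risk measure with fixed risk aversion $\alpha\ge1$, the sharp rate is $K^{-2/5}$.

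*Keywords:* Distributionally robust optimization, Integer programming, Two-stage problems, Risk measures

## 1. Introduction

This paper concerns the two-stage problem

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad \sup_{\mathbb P\in\mathcal P}\ \rho_{\mathbb P}\Big[\min_{y\in\mathcal Y(x)}\tilde\xi^\top(Cx+Qy)\Big], \tag{DPO}
$$

where $\rho$ is a risk measure and $\mathcal P$ is an ambiguity set for the distribution of $\tilde\xi$. The recourse sets $\mathcal Y(x)\subseteq\mathcal Y\subseteq\{0,1\}^M$ are nonempty and unaffected by $\tilde\xi$. The $K$-adaptability problem commits to a menu of $K$ policies before $\tilde\xi$ is observed:

$$
\underset{x\in\mathcal X,\ y^1,\dots,y^K\in\mathcal Y(x)}{\text{minimize}}\quad \sup_{\mathbb P\in\mathcal P}\ \rho_{\mathbb P}\Big[\min_{k\le K}\tilde\xi^\top(Cx+Qy^k)\Big]. \tag{DPO$_K$}
$$

Hanasusanto, Kuhn and Wiesemann [9, Theorem 2] show that $K=I(M+1)$ policies close the gap between these problems when $\mathcal P$ is defined by convex piecewise linear moment bounds and $\rho$ is the optimized certainty equivalent of a disutility function with $I$ affine pieces. Their bound becomes vacuous as $I$ grows, and it does not address other preferences. This raises two questions. For which attitudes towards risk are small menus optimal? How large must a near-optimal menu be for the others?

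We answer the first question for all law-invariant monetary risk measures. Either $O(M)$ policies always suffice, or every recourse set admits an instance in which no policy can be omitted. The first case occurs exactly when worst-case risks can be certified by piecewise affine disutility functions with boundedly many pieces in total. Thus the mechanism found in [9] is the only one that yields a nontrivial bound in terms of $M$. It covers value-at-risk, expectiles and finite mixtures of conditional values-at-risk. It fails for the entropic risk measure and for the mean-semideviation, although the latter is representable by linear programming. For the second question, we obtain bounds that are simultaneously sharp in the accuracy, the dimension and the degree of risk aversion.

Finite adaptability originates with [3]. For classical robust problems with objective uncertainty, linear bounds on $K$ appear in [4,8,13], and dimension-dependent approximation guarantees in [12,13]. In the distributionally robust setting, [7] studies finite adaptability further, and [18] derives tight convex relaxations for integer recourse under the expectation and the conditional value-at-risk. We are not aware of an earlier converse to [9, Theorem 2] for general risk measures, or of matching bounds on the optimality gap.

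Section 2 introduces the model. Section 3 proves the dichotomy and classifies the standard risk measures. Section 4 derives the approximation rates.

**Notation.** A *law* is a finitely supported probability distribution on $\mathbb R$. We write $\mu(U)$ for the integral of $U$, $\mu+\tau$ for the law $\mu$ shifted by $\tau$, and $\delta_t$ for the point mass at $t$. A set of laws is *convex* if it is closed under mixtures, and *bounded* if all its atoms lie in a bounded interval. Piecewise affine functions have finitely many pieces.

## 2. Problem formulation

**Ambiguity set.** We assume that $\mathcal P$ is a nonempty convex set of distributions on a compact convex set $\Xi$. We also assume that if $\tilde\xi$ has a distribution in $\mathcal P$, then so does its conditional expectation given any other random variable. The ambiguity sets of [9] have these properties by Jensen's inequality. A related closure property is used in [14] to convexify distortion risk measures.

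All our lower bounds use *mean-support sets*, which confine $\tilde\xi$ to a polytope and its mean to another polytope. These are special cases of the sets in [9], so our results also hold within that model.

**Risk measure.** Throughout, $\rho$ is a real-valued functional of bounded random costs that is law-invariant and *monetary*. The latter means that $\rho[X]\le\rho[Z]$ if $X\le Z$, and that $\rho[X+\tau]=\rho[X]+\tau$ for constants $\tau$. We call $\rho$ *convex* if it is convex in $X$. We call it *quasi-concave* if a mixture of two laws is never less risky than both of them.

The optimized certainty equivalent [2] is
$$\mathrm{OCE}_U[X]=\min_\theta\ \theta+\mathbb E[U(X-\theta)],$$
where $U:\mathbb R\to\mathbb R$ is nondecreasing and convex with $U(0)=0$ and $U(t)\ge t$. It is convex and quasi-concave, and the minimum is attained between the extreme values of $X$. The gradient inequality gives

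$$
\mathrm{OCE}_U[X]\ \ge\ \mathbb E[U(Z)]+\mathbb E[U'(Z)(X-Z)]\qquad\text{whenever }\mathbb E[U'(Z)]=1. \tag{1}
$$

**Certificates.** A *test* is a real-valued nondecreasing convex function. A law $\mu$ *passes* the test $U$ if $\mu(U)\le0$. We write $\nu\preceq\mu$ if $\nu(U)\le\mu(U)$ for all tests on $\mathbb R$, which is the increasing convex order. For a set $\mathcal H$ of laws, put

$$
\bar\rho(\mathcal H)=\sup\{\rho(\nu):\nu\preceq\mu\text{ for some }\mu\in\mathcal H\}.
$$

Convex risk measures are monotone in $\preceq$ (see (7) below), so for them $\bar\rho(\mathcal H)$ is the worst-case risk over $\mathcal H$.

**Definition 1.** A *certificate* for $\mathcal H$ is a finite family of piecewise affine tests on $\mathbb R$ with two properties: every law in $\mathcal H$ passes all of them, and every law that passes all of them has risk at most $\bar\rho(\mathcal H)$. Its *size* is the total number of affine pieces. The *index* $I(\rho)\in\mathbb N\cup\{\infty\}$ is the least $I$ such that every nonempty bounded convex set of laws has a certificate of size at most $I$.

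The index refers only to distributions on the real line. To connect it with (DPO), fix $x$ and write $a_y=Cx+Qy$. For a nonempty menu $S\subseteq\mathcal Y(x)$, define

$$
f_S(\xi)=\min_{y\in S}a_y^\top\xi,\qquad V(S)=\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}[f_S(\tilde\xi)].
$$

Let $\mathcal H_S$ be the set of laws of $f_S(\tilde\xi)$ under the finitely supported members of $\mathcal P$. It is bounded and convex. All upper bounds are proved for each $x$ separately, so we henceforth write $\mathcal Y$ for $\mathcal Y(x)$.

**Lemma 1.** $V(S)=\sup_{\mu\in\mathcal H_S}\rho(\mu)=\bar\rho(\mathcal H_S)$.

**Proof.** Conditioning on fine finite partitions of $\Xi$ approximates $\tilde\xi$ uniformly without leaving $\mathcal P$. Monetary risk measures are continuous in the supremum norm, which gives the first identity.

Now let $\nu\preceq\mu\in\mathcal H_S$. By Strassen's theorem [16], there is a coupling of $X\sim\nu$ and $f_S(\tilde\xi)\sim\mu$ with $X\le\mathbb E[f_S(\tilde\xi)\mid X]$. Since $f_S$ is concave, $X\le f_S(\mathbb E[\tilde\xi\mid X])$. Hence $\rho(\nu)\le V(S)$. □

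We use the minimax theorem in the following form [6]. A minimum over a compact convex set commutes with a supremum over a convex set if the objective is continuous and convex in the minimizing variable and affine in the maximizing one.

## 3. Exactness of the K-adaptability problem

Let $n\le\min\{\dim\mathcal Y,\operatorname{rk}Q\}\le M$ be the affine dimension of $\{Qy:y\in\mathcal Y\}$. Let $K_\rho(M)$ be the least $K$ for which (DPO$_K$) and (DPO) have the same optimal value in all instances with $M$ recourse variables.

**Theorem 1.** *Let $\rho$ be a law-invariant monetary risk measure.*

*(i) Problems (DPO$_K$) and (DPO) have the same optimal value whenever $K\ge I(\rho)(n+1)$.*

*(ii) For every $\mathcal Y\subseteq\{0,1\}^M$ with $4\le|\mathcal Y|^2<I(\rho)$, there is an instance with recourse set $\mathcal Y$, a single first-stage decision and a mean-support ambiguity set in which every proper subset of $\mathcal Y$ is strictly suboptimal.*

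*Consequently, if $I(\rho)<\infty$, then $M\le K_\rho(M)\le I(\rho)(M+1)$ for all $M$. If $I(\rho)=\infty$, then $K_\rho(M)=2^M$ for all $M$.*

In particular, if a single policy can always be omitted for one value of $M$, then linearly many policies suffice for all $M$.

The bound $K_\rho(M)\ge M$ is standard (cf. [13, Example 4]). Let $\mathcal Y$ consist of the unit vectors, let $a_y=y$, and let $\mathcal P$ contain all distributions on the unit simplex. Then $V(S)=\rho[0]+1/|S|$. It remains to prove (i) and (ii).

### 3.1. From certificates to menus

Call an instance *normalized* if $\|\xi\|_2\le1$ on $\Xi$ and $\|Cx+Qy\|_2\le1$ for all feasible $x,y$. Part (a) of the next lemma is essentially the content of [9, Theorem 2]. Part (b), which is needed in Section 4, adds Maurey's sampling argument [15].

**Lemma 2.** *Suppose that all laws in $\mathcal H_{\mathcal Y}$ pass a piecewise affine test $U$ with $I$ pieces.*

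*(a) There is a menu $S$ with $|S|\le I(n+1)$ such that all laws in $\mathcal H_S$ pass $U$.*

*(b) If the instance is normalized and $\tau>0$, there is a menu $S$ with $|S|\le I\lceil\tau^{-2}\rceil$ such that $\mu-\tau$ passes $U$ for all $\mu\in\mathcal H_S$.*

*Both properties persist when $S$ is enlarged.*

**Proof.** Write $U(t)=\max_{i\le I}(s_it+b_i)$ with $s_i\ge0$. Consider all joint distributions of $\tilde\xi$ and a random index $\tilde\imath\le I$ whose first marginal lies in $\mathcal P$. The vectors with components $\phi_i=\mathbb P[\tilde\imath=i]$ and $\chi_i=\mathbb E[\tilde\xi\,\mathbf 1_{\tilde\imath=i}]$ form a convex set. For each of them,

$$
\min_{\bar a_1,\dots,\bar a_I\in\operatorname{conv}\{a_y\}}\ \sum_i\big(s_i\bar a_i^\top\chi_i+b_i\phi_i\big)\ \le\sum_{i:\phi_i>0}\phi_i\,U\big(f_{\mathcal Y}(\chi_i/\phi_i)\big)\ \le\ 0,
$$

because the distribution of $\mathbb E[\tilde\xi\mid\tilde\imath]$ lies in $\mathcal P$. By the minimax theorem, one choice of $\bar a_1,\dots,\bar a_I$ works for all $(\phi,\chi)$. Letting $\tilde\imath$ select the largest term, we obtain

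$$
\mathbb E_{\mathbb P}\big[\max_i\,(s_i\bar a_i^\top\tilde\xi+b_i)\big]\le0\qquad\forall\,\mathbb P\in\mathcal P.
$$

For (a), use Carathéodory's theorem to write each $\bar a_i$ as a convex combination of $n+1$ vectors $a_y$. The resulting menu satisfies $f_S(\xi)\le\bar a_i^\top\xi$ for all $i$.

For (b), draw $m=\lceil\tau^{-2}\rceil$ independent vectors $a_y$ with mean $\bar a_i$. Their average has mean squared distance at most $1/m$ from $\bar a_i$, so some outcome lies within distance $\tau$. The resulting menu satisfies $f_S(\xi)-\tau\le\bar a_i^\top\xi$ for all $i$.

Enlarging $S$ can only decrease $f_S$. □

**Proof of Theorem 1(i).** Apply Lemma 2(a) to each test in a certificate for $\mathcal H_{\mathcal Y}$, and let $S$ be the union of the menus. Every law in $\mathcal H_S$ has risk at most $\bar\rho(\mathcal H_{\mathcal Y})$. Lemma 1 gives $V(S)=V(\mathcal Y)$. □

### 3.2. Instances in which every policy is needed

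For the converse, we enlarge a set of laws until it is maximal among the convex sets of a given risk level. If this maximal set has no short description, we build an instance whose cost laws stay in its closure, but leave it when any one policy is removed. Maximality then forces the risk to increase.

Fix a nonempty bounded convex set $\mathcal H$ of laws and put $v=\bar\rho(\mathcal H)$. Consider the convex sets of laws that contain $\mathcal H$, are downward closed under $\preceq$, and satisfy $\rho\le v$. The downward closure of $\mathcal H$ is one of them. By Zorn's lemma there is a maximal one, which we call $\mathcal L$.

Let $b\le\infty$ be the supremum of all atoms of laws in $\mathcal L$, and put $\mathcal T=(-\infty,b)$. Let $\mathcal L^\circ$ consist of the laws in $\mathcal L$ that are supported on $\mathcal T$. It contains $\mu-\tau$ for all $\mu\in\mathcal L$ and $\tau>0$. Fix $a<c$ with $\delta_c\in\mathcal L^\circ$, and define

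$$
\mathcal U=\{U:\ U\text{ is a test on }\mathcal T,\ U(a)=-1,\ \mu(U)\le0\ \ \forall\mu\in\mathcal L^\circ\}.
$$

This set contains the constant $-1$. Each $U\in\mathcal U$ is strictly increasing wherever $U>-1$. Hence, for laws on $\mathcal T$,

$$
\nu(U)=0\quad\Longrightarrow\quad(\nu+\tau)(U)\text{ has the sign of }\tau. \tag{2}
$$

The next lemma separates acceptable from unacceptable laws by a disutility function, an idea that also underlies Weber's characterization of shortfall risk [17].

**Lemma 3.**

*(a) $\mathcal U$ is compact under pointwise convergence and equi-Lipschitz on compact subsets of $\mathcal T$.*

*(b) Every law on $\mathcal T$ that passes all tests in $\mathcal U$ has risk at most $v$. If $\rho$ is quasi-concave, a single test in $\mathcal U$ has this property.*

*(c) If finitely many piecewise affine tests in $\mathcal U$, with $P$ pieces in total, have the property in (b), then $\mathcal H$ has a certificate of size at most $P+2$.*

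*(d) If a law $\nu$ on $\mathcal T$ fails a test in $\mathcal U$, then $\bar\rho(\{\lambda\nu+(1-\lambda)\mu'\})>v$ for some $\mu'\in\mathcal L^\circ$ and $\lambda\in(0,1]$.*

**Proof.** Let $E$ be the vector space of finitely supported signed measures on $\mathcal T$ with total mass zero. Let $\mathcal C$ be the set of $\sigma\in E$ for which some $\mu\in\mathcal L^\circ$ satisfies $U(a)+\sigma(U)\le\mu(U)$ for all tests $U$ on $\mathcal T$. This set is convex and contains $0$.

We claim that for each $t\in\mathcal T$, the set $\mathcal C$ contains positive multiples of both $\delta_t-\delta_a$ and $\delta_a-\delta_t$. In checking this we may assume $U(a)=0$. Then $U(c)\ge0$ and

$$
U(s)\ge-\frac{(a-s)^+}{c-a}\,U(c)\qquad\forall s\in\mathcal T.
$$

For $t<a$, monotonicity gives $\delta_t-\delta_a\in\mathcal C$, and the displayed inequality handles the opposite direction with $\mu=\delta_c$. For $t>a$, monotonicity gives $\delta_a-\delta_t\in\mathcal C$. For the opposite direction, choose $\mu\in\mathcal L^\circ$ with mass $q>0$ on $[t,b)$. Then $\mu(U)\ge qU(t)-\beta U(c)$ for some $\beta\ge0$ independent of $U$. The law $(\mu+\beta\delta_c)/(1+\beta)$ therefore shows that $\frac q{1+\beta}(\delta_t-\delta_a)\in\mathcal C$. This proves the claim. Since these differences span $E$, the set $\mathcal C$ is absorbing.

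(a) Every $U\in\mathcal U$ satisfies $\sigma(U)\le1$ on $\mathcal C$, so $\mathcal U$ is pointwise bounded. It is also closed, and hence compact by Tychonoff's theorem. For $t<t'<b$, the slopes of $U$ on $(-\infty,t]$ lie between $0$ and $(U(t')-U(t))/(t'-t)$, which gives the Lipschitz property.

(b) Let $\mathcal N$ be a nonempty convex set of laws on $\mathcal T$ with risks above $v$. The set $\{\nu-\delta_a:\nu\in\mathcal N\}$ is disjoint from $\mathcal C$. Two disjoint convex sets, one of which is absorbing, are separated by a nonzero linear functional $\Lambda$ [5, Theorem V.1.12]. We scale it so that $\sup_{\mathcal C}\Lambda=1\le\Lambda(\nu-\delta_a)$ for $\nu\in\mathcal N$, and we put $U(t)=\Lambda(\delta_t-\delta_a)-1$.

If $\sigma\in E$ is nonpositive on all tests, then all its positive multiples lie in $\mathcal C$, so $\Lambda(\sigma)\le0$. It follows that $U$ is nondecreasing and convex. Moreover, $\mu-\delta_a\in\mathcal C$ for all $\mu\in\mathcal L^\circ$. Thus $U\in\mathcal U$, and $\nu(U)\ge0$ on $\mathcal N$.

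Now let $\nu$ be a law on $\mathcal T$ with $\rho(\nu)>v$. Then $\rho(\nu-\tau)>v$ for some $\tau>0$. Taking $\mathcal N=\{\nu-\tau\}$ gives $(\nu-\tau)(U)\ge0$, and (2) shows that $\nu$ fails $U$. If $\rho$ is quasi-concave, we may take for $\mathcal N$ all laws on $\mathcal T$ with risk above $v$. If there are none, the constant test suffices.

(c) Extend the tests to $\mathbb R$ by their affine pieces, and add $(t-b)^+$ if $b<\infty$. Both properties of a certificate follow by applying the hypotheses to laws shifted by $-\tau$ and letting $\tau\downarrow0$.

(d) We have $\nu\notin\mathcal L$. The downward closure of $\operatorname{conv}(\mathcal L\cup\{\nu\})$ is convex, so by maximality it contains a law of risk above $v$. This proves the claim with $\mu'\in\mathcal L$. A small downward shift moves $\mu'$ into $\mathcal L^\circ$ and preserves the strict inequality. □

**Proof of Theorem 1(ii).** Write $\mathcal Y=\{y^1,\dots,y^N\}$, and choose $\mathcal H$ with no certificate of size at most $N^2$.

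*The instances.* We start from finitely many laws on $\mathcal T$, called *blocks*, and introduce one coordinate $\xi_q$ for each atom $t_q$ of each block. Some atoms carry a label $y(q)\in\mathcal Y$. For a small $h>0$, put

$$
c_q(y)=\begin{cases}t_q+\frac hM\|y-y(q)\|_1&\text{if }q\text{ is labelled},\\ t_q&\text{otherwise.}\end{cases}
$$

We require $t_q+h<b$ for labelled atoms. The support $\Xi$ is the unit simplex, and policy $y$ costs $\sum_q\xi_qc_q(y)\in\mathcal T$. This is affine in the binary vector $y$, so it has the form required in (DPO) with $\mathcal X=\{1\}$. Each block defines a probability vector in $\Xi$. The ambiguity set confines $\mathbb E[\tilde\xi]$ to the convex hull of these vectors.

For every test $U$, every $y\in\mathcal Y$ and every $\mathbb P\in\mathcal P$, Jensen's inequality gives

$$
\mathbb E_{\mathbb P}[U(f_{\mathcal Y}(\tilde\xi))]\le\sum_q\mathbb E_{\mathbb P}[\tilde\xi_q]\,U(c_q(y)). \tag{3}
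$$

We will choose the blocks containing labels, and the number $h$, so that the following hold.

- (A) Whichever unlabelled blocks from $\mathcal L^\circ$ are added, every law in $\mathcal H_{\mathcal Y}$ passes all tests in $\mathcal U$.
- (B) For each $j$, raising the atoms labelled $y^j$ by $h/M$ turns some block into a law $\nu_j$ that fails a test in $\mathcal U$.

These properties imply the theorem. Lemma 3(d) supplies $\mu_j'$ and $\lambda_j$ for each $\nu_j$, and we add $\mu_1',\dots,\mu_N'$ as unlabelled blocks. By (A) and Lemmas 1 and 3(b), $V(\mathcal Y)\le v$. If $y^j\notin S$, then $f_S\ge t_q$ at every vertex $q$ of $\Xi$, and $f_S\ge t_q+h/M$ at the vertices labelled $y^j$. Hence some $\mathbb P\in\mathcal P$ supported on the vertices yields a cost law that dominates $\lambda_j\nu_j+(1-\lambda_j)\mu_j'$. Lemma 1 gives $V(S)>v$.

To establish (A) and (B), let $\gamma(\mu)=\max_{U\in\mathcal U}\mu(U)$, and let $\mathcal U(\mu)$ be the set of maximizers.

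*Case 1: there are $N$ laws on $\mathcal T$ with $\gamma>0$ and pairwise disjoint sets of maximizers.*

Mixing a law with $\delta_a$ does not change its maximizers. We thus obtain laws $\mu_1,\dots,\mu_N$ with $\gamma(\mu_j)=0$ and pairwise disjoint sets $\mathcal U(\mu_j)$. By compactness, there is $\kappa>0$ with $\min\{\mu_j(U),\mu_k(U)\}\le-\kappa$ for all $U\in\mathcal U$ and $j\ne k$. By the Lipschitz property, we can choose $h$ so that each $U\in\mathcal U$ is failed by at most one of the laws $\mu_j+h$.

Use $\mu_j$ as a block and label all its atoms $y^j$. Property (B) follows from (2). For (A), fix $U\in\mathcal U$ and choose $k$ so that $\mu_j+h$ passes $U$ for all $j\neq k$. With $y=y^k$, every block contributes a nonpositive amount to the right side of (3).

*Case 2: there are no such laws.*

We first show that there are $U_1,\dots,U_{N-1}\in\mathcal U$ with

$$
\max_i\mu(U_i)=\gamma(\mu)\qquad\text{for all laws }\mu\text{ on }\mathcal T\text{ with }\gamma(\mu)>0. \tag{4}
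$$

Let $F\subset\mathcal T$ be finite with $a\in F$. On the simplex of laws on $F$, the function $\gamma$ is convex, continuous and differentiable at a dense set of relative interior points. At such a point all maximizers agree on $F$, because the gradient and the condition $U(a)=-1$ determine $U|_F$. Points with different gradients therefore have disjoint sets of maximizers. So at most $N-1$ gradients occur where $\gamma>0$.

Choose one maximizer for each of these gradients, and pad the list with the constant test. By continuity, (4) holds for all laws on $F$. The tuples with this property form a nonempty closed subset of $\mathcal U^{N-1}$, which shrinks as $F$ grows. By compactness, some tuple works for all $F$. This proves (4).

Discard tests until $U_1,\dots,U_r$ is a minimal family such that passing it implies $\gamma\le0$. If each of these tests were piecewise affine with at most $N$ pieces, Lemma 3(b,c) would give a certificate of size at most $(N-1)N+2\le N^2$. Hence one of them, say $U_1$, has distinct positive derivatives at $N$ points $z_1,\dots,z_N$.

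By minimality, some law fails $U_1$ and passes the other tests. Mix it first with a little of $\delta_a$, then with a little of the uniform law on $\{z_1,\dots,z_N\}$, and finally with $\delta_a$ again. This produces a law $\mu$ that charges every $z_j$ and satisfies

$$
\mu(U_1)=0,\qquad\mu(U_i)<0\quad(i\ge2).
$$

Since $U_1$ is not affine between any two of the points $z_j$, we can choose $h$ so that $\mu+h$ passes $U_2,\dots,U_r$ and

$$
U_1\Big(\frac{z_j+z_k}2+h\Big)\le\frac{U_1(z_j)+U_1(z_k)}2\qquad\forall j\ne k. \tag{5}
$$

Use $\mu$ as a block, label its atom $z_j$ with $y^j$, and leave its other atoms unlabelled. Property (B) holds because $U_1'(z_j)>0$.

For (A), it suffices to check $U_1,\dots,U_r$. The tests with $i\ge2$ are passed by (3) with any $y$. For $U_1$, fix $\xi\in\Xi$ and let $\ell$ be a supporting line of $U_1$ at $f_{\mathcal Y}(\xi)$. At most one index $k$ satisfies $\ell(z_k+h)>U_1(z_k)$, since averaging two such inequalities would contradict (5). Take this $k$, or any $k$ if there is none. Then $\ell(c_q(y^k))\le U_1(t_q)$ for every $q$, and so

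$$
U_1(f_{\mathcal Y}(\xi))=\ell(f_{\mathcal Y}(\xi))\le\sum_q\xi_q\,\ell(c_q(y^k))\le\sum_q\xi_q\,U_1(t_q).
$$

The right side has nonpositive expectation because every block passes $U_1$. □

### 3.3. Risk measures of finite index

For risk measures that are both convex and quasi-concave, the index has a simple description. Let the *resolution* $J(\rho)$ be the least $J$ such that every law $\mu$ admits a law $\nu\preceq\mu$ with at most $J$ atoms and $\rho(\nu)=\rho(\mu)$. Finite resolution means that every cost distribution can be aggregated into a fixed number of scenarios without reducing its risk.

**Theorem 2.** *If $\rho$ is convex, then $J(\rho)\le3I(\rho)$. If $\rho$ is also quasi-concave, then $I(\rho)\le J(\rho)+2$. In the latter case, $K_\rho(M)=\Theta(M)$ if and only if $\rho$ has finite resolution.*

We need the following observation.

**Lemma 4.** *Let a test $U$ have distinct derivatives at $z_1,\dots,z_N$, where $N\ge2$. There is $\kappa>0$ such that*

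$$
\nu(U)\le\mu(U)-\kappa\min_j\mu(\{z_j\}) \tag{6}
$$

*whenever $\nu\preceq\mu$ and $\nu$ has fewer than $N$ atoms.*

**Proof.** Let $\kappa>0$ be the minimum of $\frac12(U(z_j)+U(z_k))-U(\frac12(z_j+z_k))$ over $j\ne k$. An affine minorant $\ell$ of $U$ satisfies $U(z_j)-\ell(z_j)<\kappa$ for at most one $j$. Let $W$ be the maximum of one supporting line at each atom of $\nu$. Then $W(z_j)\le U(z_j)-\kappa$ for some $j$, and $\nu(U)=\nu(W)\le\mu(W)$. □

**Proof of Theorem 2.** Every convex law-invariant monetary risk measure has a Kusuoka representation [10]

$$
\rho(\mu)=\max_m\ \int_{[0,1]}\mathrm{CVaR}_\beta(\mu)\,m(d\beta)-\pi(m). \tag{7}
$$

Here $m$ ranges over the probability measures on $[0,1]$, and $\pi$ is a penalty function. For $\beta<1$, $\mathrm{CVaR}_\beta$ is the optimized certainty equivalent of $t^+/(1-\beta)$, while $\mathrm{CVaR}_1$ is the largest atom. The maximum is attained because $\pi$ may be taken lower semicontinuous and $\mathrm{CVaR}_\beta(\mu)$ is continuous in $\beta$.

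Let $I=I(\rho)<\infty$ and fix a law $\mu$. Consider all partitions of its atoms into at most $I$ groups of consecutive atoms. Replacing each group by its mean gives laws $\mu^1,\dots,\mu^R\preceq\mu$. Let $\mathcal H$ be their convex hull. A test with at most $I$ pieces has the same integral under $\mu$ as under some $\mu^g$. Hence $\mu$ passes a certificate for $\mathcal H$, and $\rho(\mu)\le\bar\rho(\mathcal H)$. Every member of $\mathcal H$ is dominated by one of the laws $(1-1/R)\mu+\mu^g/R$. One of these laws, say $\mu'$, therefore has the same risk as $\mu$.

Let $m$ attain (7) for $\mu'$. Then $\mathrm{CVaR}_\beta(\mu')=\mathrm{CVaR}_\beta(\mu)$ for $m$-almost all $\beta$. Take such a $\beta\in(0,1)$ and a $\beta$-quantile $\theta$ of $\mu$. The point $\theta$ cannot lie strictly between the extreme atoms of a group in the partition defining $\mu'$, since pooling that group would strictly decrease $\mathbb E(X-\theta)^+$.

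Form $\nu\preceq\mu$ by keeping the extreme atoms of each group and pooling only the others. Then $\nu$ has at most $3I$ atoms, $\theta$ remains a $\beta$-quantile, and $\mathbb E(X-\theta)^+$ is unchanged. The mean and the largest atom are also unchanged. Thus $\nu$ and $\mu$ have the same $\mathrm{CVaR}_\beta$ for $m$-almost all $\beta$, and (7) gives $\rho(\nu)=\rho(\mu)$.

For the second claim, let $J=J(\rho)<\infty$. Given $\mathcal H$, take the single test $U$ from Lemma 3(b). If $U\le0$ on $\mathcal T$, we may replace it by the constant test. Otherwise, suppose that $U$ has distinct derivatives at $J+1$ points, and take $\kappa$ from Lemma 4. Since $U$ takes both signs, there is a law $\nu$ with mass at least some $p>0$ at each of these points and $0<\nu(U)<\kappa p$.

Lemma 3(d) gives $\hat\mu=\lambda\nu+(1-\lambda)\mu'$ with $\mu'\in\mathcal L^\circ$ and $\rho(\hat\mu)>v$. By (6), every law below $\hat\mu$ with at most $J$ atoms passes $U$, and so has risk at most $v$. This contradicts the definition of $J$. Hence $U$ has at most $J$ affine pieces, and Lemma 3(c) applies. □

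**Corollary 1.**

*(a) $\mathrm{OCE}_U$ has finite index if and only if $U$ is piecewise affine or $\mathrm{OCE}_U$ is the expectation. If $U$ has $I$ pieces, the index is at most $I$.*

*(b) The spectral risk measure $\int_{[0,1)}\mathrm{CVaR}_\beta\,m(d\beta)$ has finite index if and only if $m$ has finite support.*

*(c) For a test $U$ on $\mathbb R$ taking both signs, the shortfall risk $\inf\{\theta:\mathbb E[U(X-\theta)]\le0\}$ has finite index if and only if $U$ is piecewise affine.*

*(d) Value-at-risk at any level in $(0,1)$ and expectiles at levels in $[\frac12,1)$ have index at most $2$.*

*(e) The mean-semideviation $\mathbb E[X]+\lambda\,\mathbb E(X-\mathbb E[X])^+$ with $0<\lambda\le1$ has infinite index.*

**Proof.** *Finite index.* Fix $\mathcal H$ and let $v=\bar\rho(\mathcal H)$. In (a), the minimax theorem gives a $\theta$ for which all laws in $\mathcal H$ pass $\theta+U(t-\theta)-v$. This test is a certificate. The same argument, with one threshold per atom of $m$, applies in (b). In (c), the test $U(t-v)$ is a certificate. This covers the expectiles, for which $U$ has at most two pieces.

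For value-at-risk, pool the upper tail of $\mu$ of mass $1-\beta'$ at its mean, where $\beta'<\beta$. The result is a law below $\mu$ whose $\mathrm{VaR}_\beta$ equals $\mathrm{CVaR}_{\beta'}(\mu)$. Since $\mathrm{VaR}_\beta\le\mathrm{CVaR}_\beta$, the two measures have the same $\bar\rho$, and a certificate for the latter serves for the former.

*Infinite index.* In (a), $\mathrm{OCE}_U$ is the expectation unless $U$ has slopes on both sides of $1$. If it has such slopes and is not piecewise affine, then for every $N\ge2$ there is a law $\mu$ on $N$ points with distinct derivatives such that $\mu(U')=1$. By (1), $\rho(\mu)=\mu(U)$. By (6), every $\nu\preceq\mu$ with fewer than $N$ atoms satisfies $\rho(\nu)\le\nu(U)<\rho(\mu)$. Thus $J(\rho)=\infty$, and Theorem 2 applies. In (c), choose the points and probabilities so that $\mu(U)=0$ instead. Then (6) gives $\rho(\nu)<0=\rho(\mu)$.

In (b), choose $N$ points $\beta_j\in(0,1)$ in the support of $m$, and a law $\mu$ with these cumulative probabilities. If $\nu\preceq\mu$ has the same risk, then the functions $\beta\mapsto(1-\beta)\mathrm{CVaR}_\beta$ of the two laws agree at every $\beta_j$. No three of the corresponding points on the graph are collinear. The function of $\nu$ has one affine piece per atom, so $\nu$ has at least $N/2$ atoms. Again $J(\rho)=\infty$.

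In (e), take distinct $p_1,\dots,p_N\in(0,1)$ and put $d_j=(1+p_j)/\lambda$. Let $\mu_j$ place mass $p_j$ at $-p_j+d_j/p_j>0$ and the remaining mass at $-p_j-d_j/(1-p_j)<-1$. The mixture with weights $w_j$ has mean $-\bar p$, where $\bar p=\sum_jw_jp_j$, and its risk is

$$
1-\lambda\sum_jw_j(p_j-\bar p)^2.
$$

Let $\mathcal H$ be the convex hull of the midpoints $(\mu_j+\mu_k)/2$, $j\ne k$. Then $\bar\rho(\mathcal H)<1=\rho(\mu_j)$, so each $\mu_j$ fails some test in any certificate. No two fail the same test, because their midpoint passes it. Hence $I(\rho)\ge N$. □

Part (a) and Theorem 1(i) recover [9, Theorem 2]. The mean-semideviation has resolution $2$, as one may pool the outcomes on either side of the mean. Part (e) therefore shows that quasi-concavity cannot be dropped from Theorem 2.

Theorem 1(ii) places no bound on the dimension of $\tilde\xi$. For a standard smooth disutility function, however, instances of polynomial size already require all policies. Our example uses a deformed cube [11] and a folding description of the parabola in the spirit of [1].

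**Proposition 1.** *Let $\rho=\mathrm{OCE}_U$, where $U(t)=t+t^2/2$ for $t\ge-1$ and $U(t)=-1/2$ otherwise. There is an instance with $M$ random parameters of known mean, $2M$ support inequalities and $O(M)$-bit coefficients in which all $2^M$ policies are needed.*

**Proof.** Put $w_0=0$ and $r_i=(1+w_{i-1})/3$. The support is given by $|w_i|\le r_i$ for $i=1,\dots,M$, the mean of $w$ is zero, and $\xi=(1,w)$. By induction, $|w_i|\le1/2$ and $r_i\ge1/6$. Hence

$$
w_i^2\le\tfrac19(1+2w_{i-1}+w_{i-1}^2)-\tfrac16(r_i-|w_i|).
$$

Put $\sigma=\sum_i(r_i-|w_i|)$ and $u(w)=\sum_i9^{i-M-1}(1+2w_{i-1})$. Iterating gives $w_M^2\le u(w)-9^{-M}\sigma$, with equality at the $2^M$ vertices $w_i=\pm r_i$.

Let policy $y\in\{0,1\}^M$ cost $w_M+\eta\sum_i(r_i-(2y_i-1)w_i)$, where $\eta=9^{-M}/4$. Then $f_{\mathcal Y}=w_M+\eta\sigma\le1$, and

$$
U(f_{\mathcal Y})\le U(w_M)+2\eta\sigma\le w_M+u(w)/2.
$$

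As $u$ is affine, $V(\mathcal Y)\le u(0)/2$. The uniform distribution on the vertices has mean zero and satisfies $\mathbb E[U'(w_M)]=1$ and $\mathbb E[U(w_M)]=u(0)/2$. If $y\notin S$, then $f_S>w_M$ at the vertex with signs $2y_i-1$. Inequality (1) with $Z=w_M$ gives $V(S)>u(0)/2$. □

## 4. Approximation quality of the K-adaptability problem

We now show that small menus can remain near-optimal when the index is infinite. Let $K_\rho(M,\varepsilon)$ be the least $K$ for which the optimal values of (DPO$_K$) and (DPO) differ by at most $\varepsilon$ in all normalized instances with $M$ recourse variables.

**Theorem 3.** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and $1\le\alpha\le1/\varepsilon$. Put $d=\min\{M,\varepsilon^{-2}\}$.*

*(i) If $\rho$ is quasi-concave, then $K_\rho(M,\varepsilon)\le C_0\,d/\varepsilon$.*

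*(ii) If $\rho=\mathrm{OCE}_U$ with $U\in C^2$ and $U''\le\alpha U'$, then $K_\rho(M,\varepsilon)\le C_0\,d\sqrt{\alpha/\varepsilon}$.*

*(iii) If $\rho=\mathrm{OCE}_U$ with $U\in C^2$ and $U''\ge\alpha U'$, and if $M\ge2\log_2(1/\varepsilon)$, then $K_\rho(M,\varepsilon)\ge c_0\,d\sqrt{\alpha/\varepsilon}$. This bound is attained with mean-support ambiguity sets.*

The ratio $U''/U'$ is the Arrow–Pratt coefficient of risk aversion. The entropic risk measure $\alpha^{-1}\log\mathbb E[e^{\alpha X}]$ corresponds to $U(t)=(e^{\alpha t}-1)/\alpha$ and satisfies both (ii) and (iii). In the stated parameter range it therefore needs

$$
\Theta\big(\sqrt{\alpha/\varepsilon}\,\min\{M,\varepsilon^{-2}\}\big)
$$

policies. For fixed $\alpha\ge1$, its largest optimality gap over normalized instances of all dimensions is thus $\Theta(K^{-2/5})$. The choice $\alpha=1/\varepsilon$ shows that (i) is sharp, so the corresponding gap over all quasi-concave risk measures is $\Theta(K^{-1/3})$.

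**Proof.** Put $\tau=\varepsilon/2$. Using the better of the two parts of Lemma 2, we can pass a piecewise affine test, up to a shift by $\tau$, with $O(d)$ policies per piece.

(i) Apply Lemma 3(b) to $\mathcal H=\mathcal H_{\mathcal Y}$ to obtain a single test $U$. Let $b'\le\min\{b,1\}$ be the supremum of the atoms of laws in $\mathcal H_{\mathcal Y}$. Let $W$ be the maximum of supporting lines of $U$ at the points $b'-j\tau$, $j=1,\dots,\lceil2/\tau\rceil+1$. Every $\mu\in\mathcal H_{\mathcal Y}$ passes $(t-b')^+$. It also passes $W$, since all its downward shifts do.

Lemma 2 gives a menu $S$ of size $O(d/\varepsilon)$ such that $\mu-\tau$ passes both tests for all $\mu\in\mathcal H_S$. The atoms of $\mu-\tau$ then lie in $[-1-\tau,b']$. For each $t$ in this interval there is a grid point in $[t-\tau,t]$, so $U(t-\tau)\le W(t)$. Hence $\mu-\varepsilon$ is a law on $\mathcal T$ that passes $U$. It follows that $V(S)\le V(\mathcal Y)+\varepsilon$.

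(ii) The minimax theorem gives $\theta\in[-1,1]$ with $\theta+\mathbb E_{\mathbb P}[U(f_{\mathcal Y}-\theta)]\le V(\mathcal Y)$ for all $\mathbb P\in\mathcal P$. Let $W\le U$ be the maximum of the tangents on a grid of spacing $\Delta=\sqrt{\tau/\alpha}$ covering $[-3,2]$. For a grid point $z$ and $0\le u\le\Delta$, we have $U'(z+u)\le e^{\alpha u}U'(z)$ and $\alpha u\le1$. Therefore

$$
U(z+u)\le U(z)+U'(z)(u+\alpha u^2)\le W(z+u+\tau).
$$

Apply Lemma 2 to the test $\theta+W(t-\theta)-V(\mathcal Y)$. This gives a menu $S$ of size $O(d/\Delta)$ with $\theta+\mathbb E_{\mathbb P}[U(f_S-\varepsilon-\theta)]\le V(\mathcal Y)$ for all finitely supported $\mathbb P\in\mathcal P$. By Lemma 1, $V(S)\le V(\mathcal Y)+\varepsilon$.

(iii) We construct $N$ cost levels, each of which requires about $m$ policies of its own. Put $h=20\varepsilon$. Let $N=2^r$ be the largest power of two not exceeding $\sqrt{\alpha/\varepsilon}/480$, and let $m$ be the largest even number not exceeding $\min\{M/2,1/(4h^2)\}$. For small $\varepsilon_0$, we have $N,m\ge2$, $r+m\le M$ and $hr\le1/8$. The levels are $t_j=j/(4N)$ for $j=1,\dots,N$. We add an auxiliary level $t_0=-1/4$.

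*Separation of the levels.* We claim that every tangent $\ell$ of $U$ admits a $k\in\{1,\dots,N\}$ with

$$
\ell(t_j+h|j-k|)\le U(t_j)\qquad\forall j=1,\dots,N. \tag{8}
$$

This is clear if the slope $s$ of $\ell$ vanishes. Otherwise, let $t^*$ minimize $D=(U-\ell)/s\ge0$ on $[0,1/4]$. Since $U'(t)e^{-\alpha t}$ is nondecreasing, $D$ grows at rate at least $1-e^{-\alpha u}$ at distance $u$ from $t^*$ within this interval. Hence $D(t)\ge\psi(|t-t^*|)$, where

$$
\psi(u)=\frac{\alpha u-1+e^{-\alpha u}}\alpha\ \ge\ \tfrac13\min\{\alpha u^2,u\}.
$$

Let $t_k$, $k\ge1$, be nearest to $t^*$. Then $|t_j-t^*|\ge|j-k|/(8N)$. Moreover, $1/(8N)\ge60\sqrt{\varepsilon/\alpha}\ge60\varepsilon$, so $\psi(1/(8N))\ge h$. As $\psi$ is convex with $\psi(0)=0$, we obtain $D(t_j)\ge h|j-k|$, which is (8).

*The instance.* Let $\sigma^1,\dots,\sigma^N$ enumerate $\{\pm1\}^r$ so that consecutive vectors differ in one entry. A policy is a pair $(k,i)$ with $k\le N$ and $i\le m$. It is encoded by $r$ bits and a unit vector $e_i\in\mathbb R^m$, padded with zeros. Its cost vector is the following affine function of this encoding:

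$$
a_{(k,i)}=\Big(\tfrac12,\ \tfrac{\sigma^k}{2\sqrt r},\ \tfrac{e_i}2,\ 0\Big).
$$

Let $e_0',\dots,e_N'$ be the unit vectors of $\mathbb R^{N+1}$. The support $\Xi$ is the convex hull of $\xi^0=(2t_0,0,0,e_0'/2)$ and the points

$$
\xi^{j,z}=\big(2t_j+hr,\ -h\sqrt r\,\sigma^j,\ hz,\ e_j'/2\big),\qquad 1\le j\le N,\quad z\in\{\pm1\}^m,\quad\textstyle\sum_iz_i=0.
$$

All these vectors have norm at most $1$. Every policy costs $t_0$ at $\xi^0$. At $\xi^{j,z}$, policy $(k,i)$ costs

$$
t_j+h\,d_{jk}+hz_i/2,
$$

where $d_{jk}\le|j-k|$ is the Hamming distance between $\sigma^j$ and $\sigma^k$.

Put $s_j=U'(t_j)$. Then $s_0\le e^{-1/4}<4/5$ and $s_j\ge1$ for $j\ge1$. Define

$$
A=\frac1N\sum_{j\ge1}\frac1{s_j},\qquad w=\frac{1-s_0}{1-As_0}\in(\tfrac15,1],\qquad p_0=1-wA,\qquad p_j=\frac w{Ns_j}\quad(j\ge1).
$$

Then $p$ is a probability vector with $\sum_jp_js_j=1$. The ambiguity set fixes the mean of the last block of $\tilde\xi$ at $p/2$.

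*The full menu.* Let $\xi\in\Xi$ have last block $\omega/2$, so that $\omega_j$ is the weight of level $j$ in $\xi$. Let $\ell$ be the tangent of $U$ at $f_{\mathcal Y}(\xi)$, and choose $k$ as in (8). Averaging the costs of $(k,1),\dots,(k,m)$ removes the terms $z_i$. Hence

$$
U(f_{\mathcal Y}(\xi))\le\omega_0\ell(t_0)+\sum_{j\ge1}\omega_j\,\ell(t_j+h|j-k|)\le\sum_{j\ge0}\omega_jU(t_j).
$$

Taking expectations gives $V(\mathcal Y)\le\sum_jp_jU(t_j)$.

*Small menus.* Let $|S|\le Nm/4$. For at least $N/2$ levels $j\ge1$, the menu contains at most $m/2$ policies of the form $(j,i)$. At such a level, choose $z$ with $z_i=1$ for all of them. Every policy in $S$ then costs at least $t_j+h/2$ at $\xi^{j,z}$. At each other level $j\ge1$, use the midpoint of $\xi^{j,z}$ and $\xi^{j,-z}$ for any $z$, where all costs are at least $t_j$. At level $0$, use $\xi^0$.

Assigning the probabilities $p_j$ to these points defines a member of $\mathcal P$. By (1),

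$$
V(S)\ \ge\ \sum_jp_jU(t_j)+\frac N2\cdot\frac wN\cdot\frac h2\ >\ V(\mathcal Y)+\varepsilon.
$$

Thus $K_\rho(M,\varepsilon)>Nm/4\ge c_0\,d\sqrt{\alpha/\varepsilon}$. □

## References

[1] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2) (2001) 193–205.

[2] A. Ben-Tal, M. Teboulle, An old-new concept of convex risk measures: The optimized certainty equivalent, Math. Finance 17 (3) (2007) 449–476.

[3] D. Bertsimas, C. Caramanis, Finite adaptability in multistage linear optimization, IEEE Trans. Automat. Control 55 (12) (2010) 2751–2766.

[4] C. Buchheim, J. Kurtz, Min–max–min robust combinatorial optimization, Math. Program. 163 (2017) 1–23.

[5] N. Dunford, J.T. Schwartz, Linear Operators, Part I, Interscience, 1958.

[6] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

[7] E. Han, C. Bandi, O. Nohadani, On finite adaptability in two-stage distributionally robust optimization, Oper. Res. 71 (6) (2023), doi:10.1287/opre.2022.2273.

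[8] G.A. Hanasusanto, D. Kuhn, W. Wiesemann, K-adaptability in two-stage robust binary programming, Oper. Res. 63 (4) (2015) 877–891.

[9] G.A. Hanasusanto, D. Kuhn, W. Wiesemann, K-adaptability in two-stage distributionally robust binary programming, Oper. Res. Lett. 44 (2016) 6–11.

[10] E. Jouini, W. Schachermayer, N. Touzi, Law invariant risk measures have the Fatou property, Adv. Math. Econ. 9 (2006) 49–71.

[11] V. Klee, G.J. Minty, How good is the simplex algorithm?, in: Inequalities III, Academic Press, 1972, pp. 159–175.

[12] J. Kurtz, Approximation guarantees for min-max-min robust optimization and K-adaptability under objective uncertainty, arXiv:2106.03107.

[13] J. Kurtz, Bounding the optimal number of policies for robust K-adaptability, arXiv:2409.12630.

[14] S. Pesenti, Q. Wang, R. Wang, Optimizing distortion riskmetrics with distributional uncertainty, arXiv:2011.04889.

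[15] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé 5.

[16] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (2) (1965) 423–439.

[17] S. Weber, Distribution-invariant risk measures, information, and dynamic consistency, Math. Finance 16 (2) (2006) 419–441.

[18] Y. Zhang, Z. Li, E. Han, Distributionally robust optimization with integer recourse: Convex reformulations and critical recourse decisions, Optimization Online, 2025.
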